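# The optimal number of ridge solves in square-root-free reduced rank regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized reduced rank regression algorithm (R⁴) of Turri, Kostic, Novelli and Pontil uses the kernel matrices only through products and ridge solves. Unless its sketch is drawn with a square root of the output kernel matrix $L$, its error bound contains the ratio $\rho=\|L\|/\sigma_r^2$ and calls for order $\log\rho$ iterations. We determine how far this can be improved. If the regularization parameter grows along a suitable schedule and fresh noise enters every solve, then $(1+o(1))\sqrt{\log\rho/(2g)}$ block solves suffice, where $g$ is the Chebyshev rate of the spectral gap. No randomized algorithm based on products and ridge solves does better, even in the leading constant and even if it chooses its regularization parameters adaptively. We also find the sharp trade-off between solves and products, and the sharp cost when only $m$ additional regularization parameters are allowed.

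## 1 Introduction

We consider data $(x_i,y_i)_{i\in[n]}$, feature maps $\phi,\psi$ into Hilbert spaces, and the problem of minimizing

$$
\mathcal R^\gamma(\mathsf A)=\frac1n\sum_{i=1}^n\|\psi(y_i)-\mathsf A\phi(x_i)\|^2+\gamma\|\mathsf A\|_{\rm HS}^2
$$

over operators of rank at most $r$. Let $K$ and $L$ be the input and output kernel matrices, divided by $n$. The optimal risk is governed by the eigenvalues $\sigma_1^2\ge\sigma_2^2\ge\cdots$ of $LK(K+\gamma I)^{-1}$.

The R⁴ algorithm of [15] is a randomized subspace iteration for this problem, arranged so that no operator square root is evaluated. Its analysis brings a square root back through the sketch. The stronger guarantee [15, Theorem 4.3] requires samples from $\mathcal N(0,L)$, which the dual algorithm obtains from a Cholesky factor of $L$. For an isotropic sketch, the guarantee [15, Theorem 4.5] has an extra factor $\rho=\|L\|/\sigma_r^2$. This factor is large when the $r$th component explains a small share of the output variance. If $\sigma_{r+1}^2=\delta\sigma_r^2$, cancelling it takes about $\log\rho/(2\log(1/\delta))$ iterations.

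We ask how much of this cost is unavoidable. An algorithm may perform $p$ block products with $L$, and $k$ block operations that are products with $K$ or solves with $K+\gamma'I$, for any $\gamma'>0$. Put

$$
g=\operatorname{arccosh}(2/\delta-1),\qquad S(p,k)=4g\sum_{i=1}^k\min\{i,p\}.
$$

We prove that the problem can be solved when $\log\rho\le S(p,k)-O(k\log n)$. Conversely, the worst-case success probability of every algorithm is at most $(S(p,k)+O(k\log n))/\log\rho$, provided $n$ exceeds a polynomial in $\log\rho$ and the number of vectors queried. In the regime of Corollary 5.6, this gives the following optimal values.

| Regularization parameters available | Least $k$, up to a factor $1+o(1)$ |
|---|---|
| $\gamma$ only | $\log\rho/(4g)$ |
| $\gamma$ and $m$ others | $\log\rho/(4g(m+1))$ |
| unrestricted | $\sqrt{\log\rho/(2g)}$ |

The first line corresponds to replacing $\rho$ by $\sqrt\rho$ in the error bound. The last is attained by an iteration that, like R⁴, performs one solve and one product per step. With $j$ steps remaining, its regularization parameter is roughly $\gamma e^{-2gj^2}$.

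### Related work

Square-root-free randomized methods for generalized eigenvalue and singular value problems were developed in [13, 12]. The bounds of [12] depend on the condition number of a weight matrix, which that paper reduces by preconditioning the sketch. The generalized eigenvector methods of [6, 1] have iteration counts logarithmic in a condition number or an initial overlap. Sharp results for ordinary randomized low-rank approximation appear in [5]. We know of no published method for the present problem whose cost is sublogarithmic in $\rho$.

Approximating a square root by shifted solves is classical [7], and Proposition 4.4 uses a coarse form of that idea. Our main algorithm makes each solve serve both this purpose and the iteration. Its analysis adapts two classical tools, the discrete energy of the leapfrog scheme and the Turán determinants of three-term recurrences with varying coefficients [9].

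Query lower bounds for a single matrix are proved in [14, 3, 2, 4, 16]. Their logarithmic factors come from the dimension or the accuracy. From Chewi et al. [3] we take the strategy of reducing adaptive queries to Gram matrices of Gaussian vectors, and then hiding a perturbation in Wishart fluctuations. The additional difficulties here are that the two matrices do not commute and that the shifts are adaptive.

### Structure of the paper

Section 2 fixes the model. Section 3 describes the algorithm, and Section 4 bounds its error. Section 5 proves the matching lower bounds.

### Notation

We write $\mathcal E$ for the risk of an estimator minus the optimal rank-$r$ risk, $\dagger$ for the pseudoinverse, and $T_d$ for the Chebyshev polynomial of degree $d$. Throughout, $\delta\in(0,1)$ is fixed and $\rho\ge3$. Constants $C,C_0,C_1,\dots$ depend only on $\delta$, and $C$ may change from line to line.

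## 2 Background and preliminaries

Let $\mathsf S$ and $\mathsf Z$ be the input and output sampling operators, so that $K=\mathsf S\mathsf S^*$ and $L=\mathsf Z\mathsf Z^*$. Define

$$
K_\gamma=K+\gamma I,\qquad W=KK_\gamma^{-1},\qquad H=W^{1/2}LW^{1/2}.
$$

The matrix $H$ has eigenvalues $\sigma_i^2$, with orthonormal eigenvectors $u_i$. Every pair $0\preceq W\prec I$, $L\succeq0$ arises from a dataset with linear kernels: set $K=\gamma W(I-W)^{-1}$, and use the columns of $\sqrt nK^{1/2}$ and $\sqrt nL^{1/2}$ as inputs and outputs.

After rescaling the outputs, we work with the class $\mathcal D_n(\rho,\delta)$ of datasets of size $n$ satisfying

$$
\|L\|\le\rho,\qquad \sigma_r^2\ge1,\qquad \sigma_{r+1}^2\le\delta .
$$

An algorithm of *width* $b\ge r$ knows $n,r,\gamma,\rho,\delta$. In each step it chooses a block $X$ of at most $b$ vectors. An *$L$-step* returns $LX$. A *$K$-step* returns either $KX$ or $(K+\gamma'I)^{-1}X$ for one $\gamma'>0$ chosen by the algorithm. All choices may be random and adaptive, and other computation is free. The output is an estimator in dual form, $\mathsf Z^*UV^\top\mathsf S$ with $U,V\in\mathbb R^{n\times r}$.

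Dual R⁴ with oversampling $s$ and $a$ power iterations is such an algorithm. It has width $r+s$ and uses $a+1$ $L$-steps and at most $a+4$ $K$-steps.

**Proposition 2.1.**

1. Dual R⁴ with sketch $\Omega$ and $a\ge1$ power iterations satisfies
$$
\mathcal E\le\sum_{i\le r}\sigma_i^2\operatorname{dist}\big(u_i,\operatorname{Im}(H^aW^{1/2}\Omega)\big)^2 .
$$
2. If $\sigma_r^2\ge1$ and
$$
V^\top KLKV\preceq\delta\,V^\top KK_\gamma V, \tag{2.1}
$$
then $\mathsf A=\mathsf Z^*UV^\top\mathsf S$ has $\mathcal E\ge(1-\delta)r$ for every $U$.

*Proof.* Part 1 combines Lemma 3.1 and Proposition 4.1 of [15].

For part 2, let $\mathsf C_\gamma=\mathsf S^*\mathsf S+\gamma\mathsf I$ and $\mathsf B=\mathsf C_\gamma^{-1/2}\mathsf S^*\mathsf Z$. By [15, Proposition 2.1],

$$
\mathcal R^\gamma(\mathsf A)=\operatorname{tr}L-\|\mathsf B\|_{\rm HS}^2+\|\mathsf C_\gamma^{1/2}\mathsf A^*-\mathsf B\|_{\rm HS}^2,
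$$

and the optimal risk is $\operatorname{tr}L-\sum_{i\le r}\sigma_i^2$. Hence $\mathcal E\ge r-\|\Pi\mathsf B\|_{\rm HS}^2$, where $\Pi$ projects onto the range of $\mathsf C_\gamma^{1/2}\mathsf S^*V$. This range has dimension at most $r$, and (2.1) says that $\|\mathsf B^*h\|^2\le\delta\|h\|^2$ on it. ∎

We use two standard facts; see [11] and [10], respectively.

**Fact 1 (Markov and Chebyshev inequalities).** A complex polynomial $A$ of degree at most $D$ satisfies $\|A'\|\le2D^2\|A\|$ in the supremum norm on $[0,1]$. Consequently

$$
\|A\|\le2\max_{\xi\in\Xi_D}|A(\xi)|,\qquad \Xi_D=\{i/(4D^2):1\le i\le4D^2\}.
$$

A real polynomial of degree at most $d$ satisfies $|A(1)|\le e^{gd}\max_{[0,\delta]}|A|$. Moreover, $T_d(2\lambda/\delta-1)\ge e^{gd}/2$ for $\lambda\ge1$.

**Fact 2 (Wishart matrices).** If $X\in\mathbb R^{d\times\mu}$ has independent $\mathcal N(0,\Sigma)$ columns, with $\Sigma\succ0$ and $\mu\ge d+2$, then $\mathbb E(XX^\top)^{-1}=\Sigma^{-1}/(\mu-d-1)$. For $\Sigma=I$, the density of $XX^\top$ at $A\succ0$ is proportional to $(\det A)^{(\mu-d-1)/2}e^{-\operatorname{tr}A/2}$.

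## 3 Annealed randomized reduced rank regression

Given a schedule $1=\nu_0\ge\nu_1\ge\cdots>0$, define

$$
W_j=\nu_jK(K+\gamma\nu_jI)^{-1},\qquad J_j=\nu_j^{-1/2}W_j,\qquad t_j=(\nu_j/\nu_{j+1})^{1/2}.
$$

These matrices commute, and $W_0=W$. The resolvent identity gives

$$
W_j-W_{j+1}=(t_j-t_j^{-1})J_jJ_{j+1}\succeq0. \tag{3.1}
$$

Also $J_j^2\preceq W_j\preceq\nu_jI$.

The matrix $W_j$ is close to $W$ on the eigenspaces of $K$ with eigenvalue well below $\gamma\nu_j$. A Gaussian vector multiplied by $J_j$ is a suitably scaled random start for the eigenspaces near $\gamma\nu_j$. One solve can therefore advance the iteration at all smaller scales and start it at a new one. Scales that start early are iterated for longer, so they can be sampled more coarsely.

For a threshold $\theta\in(0,1)$, write $g_\theta=\operatorname{arccosh}(2/\theta-1)$ and $\widehat L=4L/\theta$.

> **Algorithm 3.1 (Annealed sketch).**
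>
> **Require:** a threshold $\theta$, integers $k\ge p\ge1$ and $q\ge0$, and independent standard Gaussian matrices $G_0,\dots,G_k\in\mathbb R^{n\times(r+s)}$.
>
> 1. Define the schedule by $\nu_0=1$ and $t_j=\exp\big(2g_\theta(\min\{j,p\}-q)_+\big)$.
> 2. Set $Y_{p+1}=0$ and $Y_p=\sum_{j=p}^kJ_jG_j$.
> 3. For $j=p-1,\dots,0$, set
> $$Y_j=W_j\big(\widehat LY_{j+1}+\nu_j^{-1/2}G_j\big)-2Y_{j+1}-Y_{j+2}.$$
>
> **Ensure:** the sketch $\Omega=L(Y_0+Y_1)$.

Since $K(K+\gamma'I)^{-1}=I-\gamma'(K+\gamma'I)^{-1}$, the algorithm uses $k+1$ solves and $p+1$ products with $L$. Its output is passed to the unmodified dual R⁴ algorithm.

## 4 Error bounds

Step 3 is a Chebyshev recurrence whose coefficient matrices change and do not commute. We analyze it in two parts. Lemma 4.1 shows that a large output has a large Rayleigh quotient. Lemma 4.2 shows that the output has large variance in $r$ directions.

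Both lemmas concern one column. We write $\omega_j$ for its inputs and $y_j$ for its iterates, and put

$$
v_j=y_j+y_{j+1},\qquad \mathcal M=y_0^\top\widehat Ly_0+y_1^\top\widehat Ly_1 .
$$

**Lemma 4.1.** Let the $\omega_j$ be arbitrary vectors with $\Gamma=\sum_j\|\omega_j\|>0$. If $\mathcal M\ge500p^4\Gamma^2$, then $v_0\ne0$ and

$$
v_0^\top Lv_0\ge\theta\Big(1-\frac1{5p^2}\Big)v_0^\top W^\dagger v_0 .
$$

*Proof.* All iterates lie in $\operatorname{Im}K$. On this space define $\langle x,y\rangle_j=x^\top W_j^\dagger y$. The corresponding norms increase with $j$, and $\|J_j\omega\|_j\le\|\omega\|$. Set

$$
N_j=\|v_j\|_j,\qquad N_*=\max_{0\le j\le p}N_j,\qquad E_j=N_j^2-y_j^\top\widehat Ly_{j+1}.
$$

For $j<p$ and $x\in\operatorname{Im}K$, the recurrence gives

$$
\big|\langle x,v_j+v_{j+1}\rangle_j-x^\top\widehat Ly_{j+1}\big|\le\|x\|_j\|\omega_j\|. \tag{4.1}
$$

Take $x=v_j-v_{j+1}=y_j-y_{j+2}$. Since $\|v_{j+1}\|_j\le N_{j+1}$, we get $E_j\le E_{j+1}+2N_*\|\omega_j\|$. Also $E_p=N_p^2$ and $N_p\le\sum_{j\ge p}\|\omega_j\|$. Therefore, for all $j\le p$,

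$$
E_j\le2N_*\Gamma,\qquad v_j^\top\widehat Lv_j\ge4y_j^\top\widehat Ly_{j+1}\ge4N_j^2-8N_*\Gamma. \tag{4.2}
$$

For $0<j<p$, apply (4.1) at the indices $j-1$ and $j$ with $x=v_j$, and add. Monotonicity of the norms yields

$$
N_j(N_{j-1}+2N_j+N_{j+1})\ge v_j^\top\widehat Lv_j-N_*\Gamma\ge4N_j^2-9N_*\Gamma .
$$

It follows that

$$
N_{j-1}^2+N_{j+1}^2-2N_j^2\ge2N_j(N_{j-1}+N_{j+1}-2N_j)\ge-18N_*\Gamma.
$$

Thus $N_j^2+9N_*\Gamma j^2$ is convex in $j$ and is largest at an endpoint. Since $N_p^2\le N_*\Gamma$, we conclude that $N_*\le\max\{N_0,T\}$, where $T=10p^2\Gamma$.

If $N_0\ge T$, then $N_*=N_0$, and (4.2) proves the claim. Otherwise $N_*\le T$, and

$$
v_0^\top\widehat Lv_0=\mathcal M+2(N_0^2-E_0)\ge5T^2-4T\Gamma\ge4T^2>4N_0^2 .\qquad∎
$$

**Lemma 4.2.** Let $c_\theta=(1-e^{-g_\theta/2})^4/200$ and $\kappa=c_\theta/(p+1)^2$. Suppose that $\sigma_r^2\ge1$ and $\nu_k\|L\|\le\theta c_\theta$. There is a linear function $z\in\mathbb R^r$ of $(\omega_0,\dots,\omega_k)$ with the following properties.

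1. For all inputs, $\|z\|^2\le2\mathcal M$.
2. For independent standard Gaussian inputs, $\operatorname{Cov}(z)\succeq\kappa e^{2g_\theta q}I_r$.

*Proof.* In this proof write $g=g_\theta$ and $c=c_\theta$. Let $\widehat H_j=\widehat L^{1/2}W_j\widehat L^{1/2}$ and $\hat y_j=\widehat L^{1/2}y_j$.

The $r$ leading eigenvalues of $\widehat H_0$ are $4\sigma_i^2/\theta=2+2\cosh g_i$, with $g_i\ge g$. Let $\hat u_i$ be corresponding orthonormal eigenvectors, and define

$$
z_i=\langle\hat u_i,\hat y_0-e^{-g_i}\hat y_1\rangle.
$$

Part 1 is immediate.

Fix a unit vector $\alpha\in\mathbb R^r$, and consider the adjoint recurrence

$$
\beta_{-1}=\sum_i\alpha_ie^{-g_i}\hat u_i,\qquad \beta_0=\sum_i\alpha_i\hat u_i,\qquad \beta_{j+1}=(\widehat H_j-2I)\beta_j-\beta_{j-1}\quad(0\le j\le p).
$$

Put $o_j=J_j\widehat L^{1/2}\beta_{\min\{j,p\}}$ for $0\le j\le k$. Telescoping the quantities $\langle\beta_j,\hat y_j\rangle-\langle\beta_{j-1},\hat y_{j+1}\rangle$ gives $\langle\alpha,z\rangle=\sum_j\langle o_j,\omega_j\rangle$. Suppose, for a contradiction, that its variance $\sum_j\|o_j\|^2$ is less than $\kappa e^{2gq}$.

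The Turán determinants $\tau_j=\|\beta_j\|^2-\langle\beta_{j+1},\beta_{j-1}\rangle$ satisfy $\tau_0=0$. For $j<p$, the recurrence and (3.1) give

$$
\tau_{j+1}-\tau_j=\langle(\widehat H_j-\widehat H_{j+1})\beta_j,\beta_{j+1}\rangle=(t_j-t_j^{-1})\langle o_j,o_{j+1}\rangle .
$$

The schedule satisfies $0\le t_j-t_j^{-1}\le e^{2g(\min\{j,p\}-q)}$. Summing the last identity, and separately summing (3.1) over $p\le j<k$, we obtain

$$
\tau_j\le\kappa e^{2gj}\quad(j\le p),\qquad \langle\beta_p,(\widehat H_p-\widehat H_k)\beta_p\rangle\le\kappa e^{2gp}. \tag{4.3}
$$

We claim that, for $0\le j\le p$,

$$
\frac{\|\beta_j\|}{\|\beta_{j-1}\|}\ge e^g(1-4\kappa)^j\ge e^{g/2},\qquad \|\beta_j\|\ge\tfrac12e^{gj}. \tag{4.4}
$$

The middle inequality holds because $4\kappa p\le4c\le1-e^{-g/2}$. The other two hold at $j=0$. If they hold up to $j<p$, then

$$
\|\beta_{j+1}\|\,\|\beta_{j-1}\|\ge\|\beta_j\|^2-\tau_j\ge(1-4\kappa)\|\beta_j\|^2,
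$$

which gives the next ratio. Multiplying the ratios gives the next norm bound, since $(1-4\kappa)^{(p+1)^2}\ge1/2$. This proves (4.4).

Now $\|\widehat H_k\|\le4c$ and $4\kappa\le c$. Hence (4.3) and (4.4) imply

$$
\tau_p\le c\|\beta_p\|^2,\qquad \langle\beta_p,\widehat H_p\beta_p\rangle\le5c\|\beta_p\|^2.
$$

Since $\widehat H_p\preceq\widehat H_{p-1}$, we also have

$$
\langle\beta_{p-1},\widehat H_p\beta_{p-1}\rangle\le\langle\beta_{p-1},\beta_p+2\beta_{p-1}+\beta_{p-2}\rangle\le4\|\beta_p\|^2 .
$$

The Cauchy–Schwarz inequality for $\widehat H_p$ now yields

$$
\tau_p=\|\beta_p+\beta_{p-1}\|^2-\langle\widehat H_p\beta_p,\beta_{p-1}\rangle\ge\big(\sqrt{200c}-\sqrt{20c}\big)\|\beta_p\|^2>c\|\beta_p\|^2,
$$

a contradiction. ∎

**Theorem 4.3.** Let $s\ge2$, let $r+s,p,k\le n$, and let $0<\varepsilon\le1/2$. Suppose that

$$
\log\rho\le S(p,k)-Ck\log(n/\varepsilon).
$$

Then Algorithm 3.1 followed by dual R⁴, with suitable parameters, uses at most $p$ $L$-steps and $k$ $K$-steps of width $r+s$. On every dataset in $\mathcal D_n(\rho,\delta)$, it achieves $\mathcal E\le\varepsilon$ with probability at least $1-\varepsilon$.

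*Proof.* We may assume $p\le k$, since $S(p,k)=S(k,k)$ otherwise. Let $q=a=\lceil C_1\log(n/\varepsilon)\rceil$. Run Algorithm 3.1 with

$$
p'=p-a-5,\qquad k'=k-a-5,\qquad \theta=\delta(1+1/p'),
$$

and then run R⁴ with $a$ power iterations. This respects both budgets. We choose $C_1$ large first, and $C$ large afterwards.

Since $S(p,k)\le4gpk$, the hypothesis forces $p\ge C\log(n/\varepsilon)/(4g)$. Hence $p'\ge p/2$, $\theta\le(1+\delta)/2$ and $g_\theta\ge g-C_2/p$. In particular, $g_\theta$ and $c_\theta$ are bounded below in terms of $\delta$. Furthermore,

$$
\log\frac1{\nu_{k'}}\ge4g_\theta\sum_{i=1}^k\big(\min\{i,p\}-q-a-6\big)_+\ge S(p,k)-C_3k\log(n/\varepsilon).
$$

Thus $\nu_{k'}\rho\le\theta c_\theta$, and Lemma 4.2 applies.

Let $Z\in\mathbb R^{r\times(r+s)}$ collect the vectors $z$ of the individual columns. By Fact 2 and the first moment bound, with probability at least $1-\varepsilon$ we have

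$$
\|Z^\dagger\|_F^2\le\frac{2r}{\varepsilon\kappa}e^{-2g_\theta q},\qquad \Big(\sum_j\|G_j\|_F\Big)^2\le\frac{2n^4}{\varepsilon}.
$$

Take any unit vector $\xi$ in the row space of $Z$, and consider the inputs $\omega_j=G_j\xi$. They satisfy

$$
\mathcal M\ge\tfrac12\|Z\xi\|^2\ge\frac{\varepsilon\kappa e^{2g_\theta q}}{4r},\qquad \Gamma^2\le\frac{2n^4}\varepsilon .
$$

For large $C_1$, Lemma 4.1 applies to all these inputs simultaneously. As $\xi$ ranges over the row space, the vectors $x=(W^\dagger)^{1/2}(Y_0+Y_1)\xi$ therefore form an $r$-dimensional space $\mathcal X$ on which

$$
x^\top Hx\ge\delta\Big(1+\frac1{2p}\Big)\|x\|^2 .
$$

This space meets $\operatorname{span}\{u_j:j>r\}$ trivially. So for each $i\le r$ it contains a vector $u_i+f_i$ with $f_i$ in that span, and the last inequality gives $\|f_i\|^2\le2p\sigma_i^2/\delta$. The range of $H^aW^{1/2}\Omega$ contains $H^{a+1}\mathcal X$. Proposition 2.1 now gives

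$$
\mathcal E\le\sum_{i\le r}\sigma_i^2(\delta/\sigma_i^2)^{2a+2}\|f_i\|^2\le2pr\delta^{2a+1}\le\varepsilon.\qquad∎
$$

Each new regularization parameter may require a new factorization or preconditioner, so it is also natural to limit their number.

**Proposition 4.4.** Let $m\ge0$ and $s\ge2$. Set $\nu_j=\rho^{-j/(m+1)}$ for $0\le j\le m$, and $J_{m+1}=\rho^{-1/2}I$. With independent standard Gaussian $G_j\in\mathbb R^{n\times(r+s)}$, define

$$
Y=\sum_{j=0}^{m+1}J_jG_j,\qquad \Omega=T_d(2LW/\delta-I)\,LY.
$$

On $\mathcal D_n(\rho,\delta)$, dual R⁴ with this sketch and one power iteration satisfies, with probability at least $1-\varepsilon$,

$$
\mathcal E\le16(m+2)\,nr(r+s)\,\varepsilon^{-2}\;\rho^{1/(2m+2)}e^{-2gd}.
$$

The whole computation uses $d+3$ $L$-steps and at most $d+m+6$ $K$-steps.

*Proof.* Let $t=\rho^{1/(2m+2)}$. Then $W_m=tJ_mJ_{m+1}$, so telescoping (3.1) gives $W\preceq t\sum_jJ_j^2$. Write $H'=L^{1/2}WL^{1/2}$. The columns of $X=L^{1/2}Y$ thus have covariance between $H'/t$ and $(m+1)H'+I$.

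We finish with the usual rangefinder argument [8]. In the basis of right singular vectors of $B=W^{1/2}L^{1/2}$, let $X_1$ be the first $r$ rows of $X$, and $X_2$ the others. Then

$$
\mathbb E\|X_1^\dagger\|_F^2\le rt,\qquad \mathbb E\|X_2\|_F^2\le(m+2)n(r+s).
$$

We have $HW^{1/2}\Omega=BH'T_d(2H'/\delta-I)X$. Multiply on the right by $X_1^\dagger$ and rescale the $i$th column to have coefficient one along $u_i$. Proposition 2.1 and Fact 1 give $\mathcal E\le4e^{-2gd}\|X_2\|_F^2\|X_1^\dagger\|_F^2$. Each of the two random factors exceeds $2/\varepsilon$ times its mean with probability at most $\varepsilon/2$. ∎

## 5 Lower bounds

We hide the leading components at an unknown scale $e^{-j}$ of $W$. Detecting them will require a solve near that scale. How near it must be depends on the number of steps made at larger scales.

Fix an algorithm of width $b$ with at most $p\ge1$ $L$-steps and $k\ge1$ $K$-steps. Put $Q=b(p+k)$ and $D=2(p+k)$. Every $K$-step is equivalent to multiplication by

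$$
W(I+\zeta W)^{-1},
$$

where $\zeta=\gamma/\gamma'-1$ for a solve and $\zeta=-1$ for a product with $K$. We call $\log\max\{1,\zeta\}$ the *level* of the step.

At any point of a run, let $\mathcal P$ be the real span of the formal products of the step matrices requested so far, with each step used at most twice in a product. An element $P\in\mathcal P$ can be evaluated at any admissible pair $(W,L)$, including a pair of scalars.

### 5.1 Reduction to Gram matrices

The following lemma is a version of the reduction in [3].

**Lemma 5.1.** Let $n\ge2Q$, and let $(W,L)=(O^\top\bar WO,O^\top\bar LO)$ with $O$ Haar orthogonal. Let $\omega_1,\dots,\omega_Q$ be independent standard Gaussian vectors. There is a randomized simulator, not depending on $(\bar W,\bar L)$, that reproduces the law of the algorithm's transcript by adaptively reading finitely many numbers

$$
\omega_i^\top P(\bar W,\bar L)\omega_l,\qquad P\in\mathcal P.
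$$

*Proof.* Reveal $O$ gradually, keeping orthonormal lists $(x_i)$ and $(y_i)$ with $Ox_i=y_i$. By invariance of Haar measure, conditionally on the past, $O$ is uniform subject to these constraints.

When a block is submitted, first orthogonalize its columns against the $x_i$. Each new unit vector $x$ has an image that is uniform on the unit sphere orthogonal to the $y_i$. Generate this image by projecting and normalizing an unused $\omega_l$.

Next apply the step matrix of $(\bar W,\bar L)$ to the images of the submitted columns, and orthogonalize the results against the $y_i$. For each new unit vector $y$, draw its preimage uniformly on the unit sphere orthogonal to the $x_i$. The answers are now known linear combinations of the $x_i$.

By induction, each $y_i$ is a linear combination of vectors $P(\bar W,\bar L)\omega_l$, where $P$ is a product using each step at most once. The simulator stores these combinations formally. All their coefficients are computed from inner products, which have the stated form. ∎

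### 5.2 The hard instances

The obstruction to imitating a square root is that $x^{1/2}f(x)$ has no constant term when $f$ is a Laurent polynomial. If it is bounded near both ends of a long interval, it must be small in the middle. Define

$$
X_t=\{t\xi,\ (t\xi)^{-1}:\xi\in\Xi_D\}.
$$

For $t\ge16D^2$, this set lies in $[1/t,t]$.

**Lemma 5.2.** Let $R\ge1$ and $t\ge16D^2R$. Let $f$ be a complex Laurent polynomial with exponents in $[-D,D]$, and suppose that $x^{1/2}|f(x)|\le M$ on $X_t$. Then

$$
|f(x)|\le20RDMt^{-1/2}\qquad\text{for all complex }x\text{ with }R^{-1}\le|x|\le R.
$$

*Proof.* Write $f(x)=A(x/t)+x^{-1}B(1/(tx))$, with polynomials $A,B$ of degree at most $D$. For $\xi\in\Xi_D$ we have $t\xi\ge t/(4D^2)\ge4$. Evaluating $f$ at $t\xi$, and $xf$ at $(t\xi)^{-1}$, gives

$$
|A(\xi)|\le2DMt^{-1/2}+\tfrac14\|B\|,\qquad |B(\xi)|\le2DMt^{-1/2}+\tfrac14\|A\|,
$$

with supremum norms on $[0,1]$. By Fact 1, both norms are at most $8DMt^{-1/2}$. Iterating Markov's inequality in the Taylor series at zero gives $|A(z)|\le e^{2D^2|z|}\|A\|$, and likewise for $B$. Apply this with $|z|\le R/t$. ∎

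The *null pair* $(\bar W,\bar L)$ is block diagonal and has three parts.

1. Take all integers $j,\ell$ with $e^\ell\ge16D^2$, $j-\ell\ge1$ and $j+\ell\le\log\rho$. For all $x,x'\in X_{e^\ell}$ and $\alpha\in\delta\,\Xi_D$, include $2Q+4$ copies of the block
$$
W_\iota=e^{-j}\begin{pmatrix}x&0\\0&x'\end{pmatrix},\qquad L_\iota=\frac{\alpha e^j}2\begin{pmatrix}1/x&(xx')^{-1/2}\\(xx')^{-1/2}&1/x'\end{pmatrix}. \tag{5.1}
$$
Here $\iota=(j,\ell,x,x',\alpha)$ takes $N\le256D^6\log^2\rho$ values.
2. For each integer $1\le j\le\log\rho$, include the block $(e^{-j}I_r,0)$, called *slot $j$*.
3. Pad to dimension $n$ with scalar blocks $(1/2,0)$.

This construction fits when $n\ge CQ^7\log^2\rho$, which we assume from now on. The *$j$th planted pair* is obtained by changing slot $j$ to $(e^{-j}I_r,e^jI_r)$.

The matrix $W_\iota^{1/2}L_\iota W_\iota^{1/2}$ has eigenvalues $\alpha$ and $0$, and $\|L_\iota\|\le e^{j+\ell}\le\rho$. Hence the null pair has $\sigma_1^2\le\delta$. Every planted pair belongs to $\mathcal D_n(\rho,\delta)$, with $\sigma_1=\dots=\sigma_r=1$.

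During a run, let $h_j$ be the number of $K$-steps so far with level less than $j$. Let $d_j$ be the distance from $j$ to the set consisting of $0$, $\log\rho$ and the levels used so far. Call $j$ *hidden* if

$$
d_j\ge2g\min\{h_j,p\}+C_0\log n. \tag{5.2}
$$

Once this condition fails, it fails for the rest of the run.

**Lemma 5.3.** If $C_0$ is large enough and $j$ is hidden, then every $P\in\mathcal P$ satisfies

$$
|P(e^{-j},e^j)-P(e^{-j},0)|\le n^{-10}\max_\iota|P(W_\iota,L_\iota)_{12}| .
$$

*Proof.* Denote the maximum by $M$. Let $\ell=\lfloor d_j-\log(2D)\rfloor$, $t=e^\ell$ and $R=2e^g$. For large $C_0$, we have $t\ge16D^2R$, and the blocks with indices $j,\ell$ occur in the null pair. Write $w=e^{-j}x$.

*Clearing denominators.* For the $i$th $K$-step, put $e_i(w)=1+\zeta_iw$ if its level is less than $j$, and $e_i(w)=1+1/(\zeta_iw)$ otherwise. The step acts on scalars as $w/e_i(w)$ in the first case and as $1/(\zeta_ie_i(w))$ in the second. Let $E(x)=\prod_ie_i(w)^2$. For complex $x$ with $1/t\le|x|\le t$, we have $|e_i(w)-1|\le1/(2D)$, and so

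$$
1/2\le|E(x)|\le2 .
$$

Consider a scalar product containing each $K$-step at most twice and $i\le2p$ factors $1/w$. After multiplication by $E(x)$, it is a Laurent polynomial in $x$ with exponents in

$$
[-D,\ 2h_j-i]. \tag{5.3}
$$

*The off-diagonal entry.* Expand the $(1,2)$ entry of a product of the matrices in (5.1) and their step matrices as a sum over index paths. Every path changes index an odd number of times, and each change contributes a factor $(xx')^{-1/2}$. Consequently

$$
P(W_\iota,L_\iota)_{12}=(xx')^{1/2}F(x,x',\alpha),
$$

where $E(x)E(x')F$ is a Laurent polynomial in each of $x,x'$, with exponents in $[-D,D]$. Applying Lemma 5.2 in each variable gives

$$
|F(x,x',\alpha)|\le CD^2M/t\qquad\big(R^{-1}\le|x|,|x'|\le R,\ \ \alpha\in\delta\,\Xi_D\big). \tag{5.4}
$$

*Extrapolation in $\alpha$.* When $x=x'>0$, the first matrix in (5.1) is $wI$. The second is $\alpha/w$ times the orthogonal projector onto the span of $(1,1)^\top$. We obtain the identity of rational functions

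$$
\Psi(x,\alpha):=E(x)\big(P(w,\alpha/w)-P(w,0)\big)=2xE(x)F(x,x,\alpha).
$$

Write $\Psi=\sum_lx^l\Psi_l(\alpha)$. By (5.3),

$$
\deg\Psi_l\le\min\{2p,\,2h_j-l\}\le2\min\{p,h_j\}+|l| .
$$

By (5.4) and Cauchy's estimates on the circles $|x|=R^{\pm1}$, we have $|\Psi_l|\le CD^2Mt^{-1}R^{-|l|}$ on $\delta\,\Xi_D$. Fact 1 therefore gives

$$
|\Psi(1,1)|\le CD^2Mt^{-1}e^{2g\min\{p,h_j\}}\sum_l2^{-|l|}\le CD^3n^{-C_0}M.
$$

Since $|E(1)|\ge1/2$ and $D\le n$, the claim follows. ∎

### 5.3 Indistinguishability and counting

**Proposition 5.4.** Fix $j$, and stop the algorithm as soon as $j$ is not hidden, before answering the step that causes this. Under Haar rotation, the laws of the stopped transcripts for the null pair and the $j$th planted pair are within $1/n$ in total variation.

*Proof.* We may assume that $j$ is hidden initially. Use Lemma 5.1, and condition on the rows of $[\omega_1,\dots,\omega_Q]$ that belong to the slots and the padding. Let $G_*\in\mathbb R^{r\times Q}$ be the rows of slot $j$.

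Each copy of a block $\iota$ carries $2Q$ Gaussian entries. Regard these as a vector, and sum the outer products over the $2Q+4$ copies. This gives independent Wishart matrices $A_\iota$ of order $2Q$. We regard $A=(A_\iota)$ as an element of the Euclidean space of tuples of symmetric matrices, with the Frobenius inner product.

A linear combination of readings has the form $\sum_{i,l}\omega_i^\top P_{il}\omega_l$. By symmetrizing, we may assume that $P_{li}$ is $P_{il}$ with its products reversed. The value of the combination is

$$
\langle\Phi,A\rangle+c\quad\text{under the null pair},\qquad \langle\Phi,A\rangle+c+\Delta\quad\text{under the planted pair}.
$$

Here $\Phi_\iota=[P_{il}(W_\iota,L_\iota)]_{i,l}$, the number $c$ is determined by the conditioned rows, and

$$
\Delta=\sum_{i,l}\big(P_{il}(e^{-j},e^j)-P_{il}(e^{-j},0)\big)(G_*^\top G_*)_{il}.
$$

Until the run is stopped, Lemma 5.3 and the Cauchy–Schwarz inequality give

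$$
|\Delta|\le\eta\|\Phi\|,\qquad \eta=n^{-10}\|G_*\|_F^2. \tag{5.5}
$$

In particular, $\Delta$ is a linear function of $\Phi$ on the span of the readings along any stopped run.

*Smoothing.* Replace $A$ by $A+\tau\Theta$, where $\tau>0$ and $\Theta$ is a standard Gaussian element of the same Euclidean space. Let the simulator halt if one of its operations becomes undefined.

By Fact 2, the density of $A_\iota$, extended by zero, is continuously differentiable. Its logarithmic gradient is $(3A_\iota^{-1}-I)/2$, and $\mathbb EA_\iota^{-1}=I/3$. The expected nuclear norm of this gradient is thus at most $2Q$. Integrating along a segment shows that translation by a symmetric matrix $B$ changes the law of $A_\iota$ by at most $Q\|B\|$ in total variation. Since $\mathbb E\|\Theta_\iota\|_F\le2Q$, smoothing changes each of the two experiments by at most $2NQ^2\tau$.

*Comparing the smoothed experiments.* Condition also on $A$ and on the simulator's own randomness. Orthonormalize the successive $\Phi$'s, obtaining $\Phi^{(1)},\Phi^{(2)},\dots$. By (5.5), a reading whose $\Phi$ lies in the span of the earlier ones is the same function of the earlier readings in both experiments.

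Each new direction gives, after centering and scaling, an observation with conditional law $\mathcal N(0,1)$ under the null pair and $\mathcal N(\Delta(\Phi^{(i)})/\tau,1)$ under the planted pair. Along every stopped run, (5.5) and Bessel's inequality give $\sum_i\Delta(\Phi^{(i)})^2\le\eta^2$. The chain rule bounds the relative entropy by $\eta^2/(2\tau^2)$. Pinsker's inequality then bounds the total variation by $\eta/(2\tau)$.

Finally, $\mathbb E\eta\le n^{-10}Q^2$. With $\tau=n^{-5}N^{-1/2}$, the total distance is at most

$$
4NQ^2\tau+\frac{n^{-10}Q^2}{2\tau}\le5Q^2N^{1/2}n^{-5}\le\frac1n.\qquad∎
$$

**Theorem 5.5.** Let $n\ge C\big(b(p+k)\big)^7\log^2\rho$. For every algorithm of width $b$ with at most $p$ $L$-steps and $k$ $K$-steps, there is a dataset in $\mathcal D_n(\rho,\delta)$ on which

$$
\mathbb P\big(\mathcal E<(1-\delta)r\big)\le\frac{S(p,k)+Ck\log n}{\log\rho}. \tag{5.6}
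$$

If each run uses at most $m$ regularization parameters other than $\gamma$, there is also a dataset in the class on which

$$
\mathbb P\big(\mathcal E<(1-\delta)r\big)\le\frac{(m+1)\big(4g\min\{p,k\}+C\log n\big)}{\log\rho}. \tag{5.7}
$$

*Proof.* Append two steps that compute $KV$ and $LKV$, so that the transcript determines whether (2.1) holds. This increases $p$ and $k$ by one. The change is absorbed by $C$, because $S(p+1,k+1)=S(p,k)+4g(k+1)$.

For the null pair, (2.1) always holds. For a planted pair, it implies $\mathcal E\ge(1-\delta)r$ by Proposition 2.1. Apply Proposition 5.4 to the event that the run ends with $j$ hidden and (2.1) true. This gives

$$
\mathbb P_j\big(\mathcal E<(1-\delta)r\big)\le\mathbb P_{\rm null}(j\text{ is not hidden at the end})+1/n. \tag{5.8}
$$

Consider any null run, with $k'\le k$ $K$-steps. Truncate its levels at $\log\rho$ and sort them, adding the endpoints:

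$$
0=\lambda_0\le\lambda_1\le\dots\le\lambda_{k'}\le\lambda_{k'+1}=\log\rho .
$$

For $j\in(\lambda_i,\lambda_{i+1}]$ we have $h_j=i$, and $d_j$ is the distance to the nearer endpoint. By (5.2), this interval contains at most

$$
4g\min\{i,p\}+2C_0\log n+2
$$

integers that are not hidden. Their total number is therefore at most the numerator of (5.6).

Products with $K$ and solves with $K_\gamma$ have level zero. With at most $m$ other parameters, at most $m+1$ of the intervals are nonempty, which gives the numerator of (5.7).

Average (5.8) over $1\le j\le\log\rho$, absorbing the rounding and the term $1/n$ into $C$. Some $j$ and some rotation $O$ give a success probability no larger than the average. The resulting pair is realized by a dataset as in Section 2. ∎

**Corollary 5.6.** Fix $r$, $s\ge2$ and $0<\varepsilon_0<1-\delta$. Let $\rho\to\infty$, with $n\ge(\log\rho)^{17}$ and $\log n=o(\sqrt{\log\rho})$. Consider algorithms of width $r+s$ with at most $\log^2\rho$ steps that achieve $\mathcal E\le\varepsilon_0$ with probability $1-o(1)$, uniformly on $\mathcal D_n(\rho,\delta)$.

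1. The least number of $K$-steps is $(1+o(1))\sqrt{\log\rho/(2g)}$.
2. The least total budget $p+k$ is $(1+o(1))\sqrt{3\log\rho/(2g)}$. It is attained with $k\sim2p$.
3. If a fixed number $m\ge0$ of additional regularization parameters is allowed, the least number of steps of each kind is $(1+o(1))\log\rho/(4g(m+1))$.

*Proof.* For $p\le k$ we have $S(p,k)=4g(pk-p^2/2)+O(k)$, and $S(p,k)=S(k,k)$ for $p\ge k$. To leading order, the maximum of $S$ for given $k$ is $2gk^2$. For given $p+k$, it is $\tfrac23g(p+k)^2$, attained at $k=2p$.

When $k=O(\sqrt{\log\rho})$, we have $k\log n=o(\log\rho)$. Parts 1 and 2 thus follow from (5.6) and Theorem 4.3 with $\varepsilon=1/n$. Part 3 follows from (5.7) and Proposition 4.4 with the same $\varepsilon$. ∎

For comparison, given $r+s$ samples from $\mathcal N(0,L)$, [15, Theorem 4.3] reaches the same accuracy in $O(\log n)$ steps. At the smallest sample size in the corollary, this is $O(\log\log\rho)$. The costs in Corollary 5.6 are therefore due to the absence of a square root.

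## 6 Conclusions

The dependence on $\|L\|/\sigma_r^2$ in the isotropic guarantee for R⁴ can be reduced, but no method based on products and ridge solves removes it. At fixed regularization, the best exponent of this ratio is $1/2$. With $m$ further parameters it is $1/(2m+2)$. With an unrestricted schedule, $k$ solves handle ratios up to $\exp((2g+o(1))k^2)$, and the annealed sketch attains this limit.

These results count block operations in exact arithmetic, and the algorithms use the bounds that define $\mathcal D_n(\rho,\delta)$. We do not claim a speedup over a dense Cholesky factorization. The lower bounds do not cover methods that also use individual kernel entries or explicit features. Open questions include the finite-precision behavior of the annealed recurrence, and the optimal dependence on $r$ when single vectors are counted instead of blocks.
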